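# The Optimal Bias of Spherical Random Features: A Phase Transition at d = 2p

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Fourier features can approximate a polynomial kernel of degree $p$ on the unit sphere of $\mathbb R^d$, but never without bias. Pennington, Yu and Kumar bounded the integrated squared bias by $O(p^{-5/2})$. We ask how small this bias can be made, and find a phase transition at $d=2p$. When $d\le(2-\epsilon)p$, the optimal bias is exponentially small in $p$. When $d\ge(2+\epsilon)p$, the order $p^{-5/2}$ is optimal, and we find the exact constant. Between these regimes, in a window of width $p^{2/3}$, the exponent passes through an infinite staircase of values. We also determine the logarithm of the optimal bias up to absolute constant factors, simultaneously for every degree, dimension and kernel offset. The upper bounds come from explicit frequency distributions, and the lower bounds hold for all frequency distributions.

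## 1 Introduction

Random features replace a kernel by an inner product $\langle Z(\mathbf x),Z(\mathbf y)\rangle$ in $D$ dimensions, so that a linear solver can stand in for a kernel machine. The Fourier features of Rahimi and Recht [1] are bounded, and their variance is $O(1/D)$ for every normalized kernel to which they apply.

Polynomial kernels are usually treated by sketching, as in Random Maclaurin [2], Tensor Sketch [3], and their recursive and complex variants [4, 5, 6]. These estimators are unbiased, but their variance bounds grow with the degree. Pennington, Yu and Kumar [7] took a different route. For unit vectors, a polynomial kernel can be written as
$$K(z)=(1-z^2/a^2)^p,\qquad z=\|\mathbf x-\mathbf y\|\in[0,2],$$
with an integer $p\ge1$ and a real $a\ge2$. They showed that $K$ has no extension that is positive definite in all dimensions. Their Spherical Random Fourier (SRF) features therefore sample from a positive definite surrogate $\hat K$, chosen to minimize
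$$L=\frac12\int_0^2[K(z)-\hat K(z)]^2\,dz .$$
Their guarantee, for fixed $a$ and large $p$, is
$$L\le(1+o(1))\,\frac{105}{4096}\sqrt{\frac\pi2}\,\frac{a}{p^{5/2}}.\tag{1}$$
Later work [8, 9] addresses the bias by using signed spectral measures, which replaces the inner product by an indefinite form. For non-negative measures, we know of no improvement on (1) and no quantitative lower bound. This raises the question: *what is the smallest bias that any frequency distribution can achieve?*

Let $L^*=L^*(p,d,a)$ be the infimum of $L$ over all continuous radial positive definite functions on $\mathbb R^d$. Put
$$n=d/2,\qquad \Delta=p-n,\qquad M=\max(\Delta,0)^3/p^2 .$$
Our main result, Theorem 3, is that for all $p,d\ge1$ and $a\ge2$,
$$\log\frac1{L^*}=\Theta(\Phi),\qquad \Phi=\log(ap)+M\log\frac{ap}{\Delta}.\tag{2}$$
The implied constants are absolute, and the last term is read as $0$ when $\Delta\le0$. In the range where $L^*$ is polynomially small, Theorem 4 gives finer asymptotics. For fixed $a$ and $p\to\infty$, the results are as follows.

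| Regime | Optimal error $L^*$ |
|---|---|
| $\Delta\to-\infty$ | $\sim\frac{3}{512}\sqrt{\pi/2}\;a\,p^{-5/2}(1-2p/d)^2$ |
| $\Delta$ bounded | $\Theta(p^{-9/2})$ |
| $1\ll\Delta\ll p^{2/3}$ | $\sim\frac{35}{8192}\sqrt{\pi/2}\;a\,p^{-9/2}\Delta^{-2}$ |
| $\Delta\sim\theta p^{2/3}$, generic $\theta>0$ | $\sim C(\theta)\,a\,p^{-1/2-8s(\theta)/3}$, with $s(\theta)$ an unbounded step function |
| $\Delta\ge p^{2/3}$ | $\exp(-\Theta(M\log(ap/\Delta)))$ |
| $d\le(2-\epsilon)p$ | $a^{-\Theta_\epsilon(p)}$ |

Compared with [7], we thus strengthen both the error bound and the impossibility theorem, to the point where they meet. Section 3.1 proves the lower bound, Section 3.2 constructs the features, and Section 4 derives (2) and the exact asymptotics. We first recall the form of radial Fourier features.

## 2 Background: Radial Fourier features

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $(b)_k$ is the rising factorial. Define
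$$F_b(x)=\sum_{k\ge0}\frac{(-x)^k}{k!\,(b)_k}=\Gamma(b)\,x^{-(b-1)/2}J_{b-1}(2\sqrt x).$$
The average of $e^{i\langle\mathbf w,\mathbf z\rangle}$ over the shell $\|\mathbf w\|=w$ is $F_n(w^2z^2/4)$. We use the variables
$$\lambda=\frac{a^2w^2}{4pn},\qquad u=\frac{pz^2}{a^2},\qquad \varphi(u)=F_n(nu).$$
By Schoenberg's theorem [10], the continuous radial positive definite functions on $\mathbb R^d$ are exactly
$$\hat K_\mu=\int_{[0,\infty)}\varphi(\lambda u)\,d\mu(\lambda),$$
with $\mu$ finite and non-negative. Draw $D$ independent frequencies $\mathbf w_i$ from the corresponding normalized radial law, and independent uniform phases $b_i$. The features $\sqrt{2\|\mu\|/D}\cos(\langle\mathbf w_i,\mathbf x\rangle+b_i)$ then estimate $\hat K_\mu$ without bias and with variance at most $4\|\mu\|^2/D$.

The class $\{\hat K_\mu\}$ contains every SRF surrogate. By Jensen's inequality, a non-radial law cannot lower the error averaged over directions. Coupling the frequencies does not change the bias. Also, **$L^*$ is nondecreasing in $d$**, because positive definiteness survives restriction to a subspace.

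We use the following classical facts [11]. The uniform bound in (F3) is due to Landau [12].

* **(F1)** For $b\ge1/2$, we have $|F_b|\le1$ on $[0,\infty)$ and $F_b'=-F_{b+1}/b$. For $b>2$, we have $xF_b=(b-1)(b-2)(F_{b-1}-F_{b-2})$.
* **(F2)** For $\nu>0$, the positive zeros $j_{\nu,i}$ of $J_\nu$ exceed $\nu$, and $F_{\nu+1}(x)=\prod_i(1-4x/j_{\nu,i}^2)$. In particular, $\sum_i4/j_{\nu,i}^2=1/(\nu+1)$.
* **(F3)** For $\nu>0$, we have $|J_\nu|\le\nu^{-1/3}$ on $[0,\infty)$. As $\nu\to\infty$, both $\nu^{1/3}J_\nu(\nu)$ and $\nu^{2/3}J_\nu'(\nu)$ have finite positive limits.
* **(F4)** The probability density on $\mathbb R^d$ proportional to $(1-\|\mathbf z\|^2/R^2)_+^\beta$ has Fourier transform $F_{n+\beta+1}(R^2w^2/4)$. For $\Delta>0$ and $0\le r\le1$, the inverse relation is Sonine's integral
$$(1-r^2)^p=\frac{p!}{\Gamma(n)}\int_0^\infty F_n(r^2y^2/4)\,(y/2)^{-\Delta-1}J_{p+n}(y)\,dy .$$

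Lemmas 1–3 are proved in the Supplementary Material.

**Lemma 1.** *For integers $1\le j\le(b-1)/2$ and all $x\ge0$, we have $x^j|F_b(x)|\le(Cjb)^j$.*

## 3 Spectral moments of polynomial kernels

Although $K$ has no non-negative spectral measure, its Taylor coefficients prescribe the moments that such a measure would have. Define a linear functional on power series in $\lambda$ by
$$\mathcal M[\lambda^k]=m_k=\prod_{i=0}^{k-1}r_i,\qquad r_i=\Big(1-\frac ip\Big)\Big(1+\frac in\Big)=1+\frac{i(\Delta-i)}{pn}.$$
Then $m_k=0$ for $k>p$, and comparison of coefficients gives
$$\mathcal M[\varphi(\lambda u)]=(1-u/p)^p=K .$$
Write $c_j=\mathcal M[(\lambda-1)^j]$ for the central moments. Since $\mathcal M$ involves only finitely many derivatives at $0$, every entire function $f$ satisfies
$$\mathcal M[f]=\sum_{j\ge0}c_j\,f^{(j)}(1)/j!.\tag{3}$$

**Lemma 2.** *Let $\delta=\Delta-1$. Then $c_0=1$, $c_1=0$, and*
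$$pn\,c_{j+1}=\delta j(c_j+c_{j-1})-j(j-1)(c_j+2c_{j-1}+c_{j-2}).\tag{4}$$
*If $p\le2n$ and $j\ge1$, then $|c_j|\le(4\rho_j)^j$, where*
$$\rho_j=\max\Big\{\Big(\frac{j|\delta|}{pn}\Big)^{1/2},\Big(\frac{j^2}{pn}\Big)^{1/3}\Big\}.$$

The prescribed variance $c_2=\delta/(pn)$ changes sign at $d=2p-2$. This is the origin of the phase transition.

### 3.1 Obstructions to small bias

A non-negative function on which $\mathcal M$ is negative certifies that the bias is positive. The next lemma makes this quantitative, using the kind of duality found in linear programming bounds for packing and energy [13, 14].

**Lemma 3.** *Let $N\ge1$ be an integer and let $0<R\le1$. Put*
$$b=n+2N+1,\qquad \tau=R^2pn/a^2,\qquad g(\lambda)=F_b(\tau\lambda),\qquad \Lambda=2b^2/\tau .$$
*If $Q=\sum_jQ_j\lambda^j\ne0$ has degree at most $2N$ and is non-negative on $[0,\infty)$, then*
$$\sqrt{2L^*}\ \ge\ \frac{-\mathcal M[Qg^2]}{\sqrt{de^N/R}\ \sum_j|Q_j|\Lambda^j}.$$

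**Proposition 1.** *For all $p,d,a$, we have $L^*\ge a^{-Cp}$.*

*Proof.* By monotonicity, we may take $d=1$. Apply Lemma 3 with $N=p$, $R=1$ and $Q=\lambda^{p-1}(1-\lambda)^2$. Since $r_{p-1}\ge1$,
$$\mathcal M[Qg^2]=m_{p-1}-(2+2\tau/b)m_p\le-m_p=-\frac{(2p)!}{(2p)^p}\le-(2p/e^2)^p .$$
Also $\Lambda\le64pa^2$, so the denominator in Lemma 3 is at most $4e^{p/2}(64pa^2)^{p+1}$. The factors $p^p$ cancel, and $a\ge2$ absorbs the remaining constants. □

When $\Delta$ is much smaller than $p$, a certificate of lower degree is needed. Moments of a non-negative measure on $[0,\infty)$ are log-convex, whereas $m_k$ ceases to be log-convex near $k=\Delta/2$. Convexity obstructions of this type go back to Marcinkiewicz's theorem [15]; see [16] for a stability version. We compress the obstruction from degree $\Delta$ to degree $O(M)$.

**Proposition 2.** *There is an absolute $\epsilon_0>0$ such that $\log(1/L^*)\le C\Phi$ whenever $p^{2/3}\le\Delta\le\epsilon_0p$.*

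*Proof.* Let $N=\lceil BM\rceil$, where $B$ is a large absolute constant fixed below. We have $1\le M\le\epsilon_0^2\Delta$. Choosing $\epsilon_0$ after $B$, we may therefore assume that $M\le N\le\Delta$, $\Delta\ge6$, $n\ge p/2$ and $n\ge2M$. We apply Lemma 3 with $R^2=M/p$, so that $\tau=Mn/a^2$.

*The obstruction.* Let $k$ be the even integer in $(\Delta-2,\Delta]$. Then $m_{k+1}\ge1$ and $0\le r_k-1\le4/p$. Moreover,
$$\mathcal M[\lambda^k(\lambda-r_k)^2]=m_{k+1}(r_{k+1}-r_k)=m_{k+1}\frac{\Delta-2k-1}{pn}\le-\frac12p^{-4/3}.\tag{5}$$

*Reducing the degree.* Put $x=\lambda-1$. Write $f\preceq f_1$ if each Taylor coefficient of $f$ in $x$ is bounded in modulus by the corresponding coefficient of $f_1$. By (F2), $g=\prod_i(1-\lambda/\zeta_i)$, with $\zeta_i\ge n/M\ge2$ and $\sum_i1/\zeta_i=\tau/b\le M/4$. Hence $g(1)\ge e^{-M}$, and
$$g/g(1)=\prod_i(1-y_ix),\qquad 0<y_i=\frac1{\zeta_i-1}\le1,\qquad \sum_iy_i\le M .$$
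It follows that $g/g(1)\preceq e^{\Delta x}$ and $g(1)/g\preceq(1-x)^{-M}$. For $j<N$, the $j$th coefficient of the last series is $(M)_j/j!\le(2\Delta)^j/j!$.

Let $q$ be the Taylor polynomial of degree $N-1$ in $x$ of $\lambda^{k/2}g(1)/g$. Then $q\preceq e^{5\Delta x/2}$. Set $Q=(\lambda-r_k)^2q^2/g(1)^2$. This polynomial is non-negative, has degree at most $2N$, and satisfies
$$Qg^2=(\lambda-r_k)^2(\lambda^k+E),$$
where $E$ is entire, vanishes to order at least $N$ at $x=0$, and obeys $E\preceq2e^{7\Delta x}$.

For $j\ge M$ we have $\rho_j\le C(j/p)^{2/3}$. Lemma 2 then gives $|\mathcal M[(\lambda-r_k)^2x^j]|\le(C(j/p)^{2/3})^{j+2}$. By (3),
$$|\mathcal M[(\lambda-r_k)^2E]|\le\sum_{j\ge N}\frac{2(7\Delta)^j}{j!}\big(C(j/p)^{2/3}\big)^{j+2}\le Cp^{-4/3}\sum_{j\ge N}j^{4/3}\Big(\frac{CM}{j}\Big)^{j/3}.$$
These constants do not depend on $B$. For large $B$, the right side is at most $p^{-4/3}/4$. Together with (5), this yields $\mathcal M[Qg^2]\le-p^{-4/3}/4$.

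*The size of the certificate.* The coefficients of $q$ in powers of $\lambda$ have absolute sum at most
$$\sum_{j<N}(5\Delta)^j/j!\le(5e\Delta/N)^N\le(5ep^2/\Delta^2)^N .$$
Also $1\le\Lambda\le Ca^2(p/\Delta)^3$ and $d/R\le2p^{3/2}$. The denominator in Lemma 3 is thus at most $Cp\,(ap/\Delta)^{CN}$, which proves the claim. □

**Theorem 1.** *For all $p,d\ge1$ and $a\ge2$, we have $L^*\ge e^{-C\Phi}$.*

*Proof.* Choose $p_0$ so that $p^{2/3}+1\le\epsilon_0p$ for $p\ge p_0$. If $p<p_0$ or $\Delta>\epsilon_0p$, then $p\log a\le C\Phi$, and Proposition 1 applies. Proposition 2 covers $p^{2/3}\le\Delta\le\epsilon_0p$. In the remaining case, decrease $d$ until $\Delta\in[p^{2/3},p^{2/3}+1/2]$. This does not increase $L^*$. The new value of $M$ is at most $4$, so Proposition 2 gives $L^*\ge(ap)^{-C}$. □

### 3.2 Moment-corrected Bessel features

Suppose that $\Delta>0$, and put $\nu=p+n$. Substituting $y=\nu\sqrt x$ in (F4) gives
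$$K(z)=\int_0^\infty F_n(tx)\varrho(x)\,dx,\qquad t=\frac{\nu^2z^2}{4a^2},\qquad \varrho(x)=A\,x^{-\Delta/2-1}\,\nu^{1/3}J_\nu(\nu\sqrt x),$$
where $A=p!\,(\nu/2)^{-\Delta}\nu^{-1/3}/\Gamma(n)$. The point $x$ corresponds to the frequency $w=\nu\sqrt x/a$.

By (F2), $\varrho>0$ on $(0,1]$. By (F3), $|\varrho(x)|\le Ax^{-\Delta/2-1}$. Since $(\log\Gamma)'(y)\le\log y$,
$$\log\frac{\Gamma(p)}{\Gamma(n)(\nu/2)^\Delta}\le\int_n^p\log\frac{2y}\nu\,dy=\frac\nu2\int_0^{\Delta/\nu}\log(1-y^2)\,dy\le-\frac{\Delta^3}{6\nu^2}.$$
Consequently,
$$\int_1^\infty|\varrho|\le\frac{2A}\Delta\le2M^{-1/3}\exp\Big(-\frac{\Delta^3}{6\nu^2}\Big).\tag{6}$$

Discarding the tail $x>1$ therefore costs at most (6), uniformly in $z$. This step is close in spirit to the positive projection of [7]. To reach the optimal exponent, we also transfer the low moments of the tail to an interval on which $\varrho$ is large. Put
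$$\ell=\frac{\Delta^2}{32\nu^2},\qquad W=\Delta\ell\in\Big[\frac M{128},\frac M{32}\Big],\qquad N=\lfloor W/10\rfloor,\qquad I=[1-2\ell,1-\ell].$$
Let $\tilde P_j(x)=P_j(3+2(x-1)/\ell)$ be the Legendre polynomials of $I$, and define
$$\chi(x)=\mathbf 1_I(x)\sum_{j<N}\frac{2j+1}{\ell}\,\tilde P_j(x)\int_1^\infty\tilde P_j\,\varrho .\tag{7}$$

> **Algorithm 1: Moment-corrected Bessel features**
>
> **Input:** $p$, $a$, a dimension $d<2p$, and the number of features $D$.
>
> 1. Set $\hat\varrho=\varrho\mathbf 1_{(0,1]}$. If $M\ge M_0$, the constant of Theorem 2, add $\chi$ to $\hat\varrho$. Let $S=\int\hat\varrho$.
> 2. For $i\le D$, independently draw $x_i\sim\hat\varrho/S$, a uniform unit vector $\mathbf v_i$, and a uniform phase $b_i$.
>
> **Output:** $Z(\mathbf x)_i=\sqrt{2S/D}\,\cos\big(\nu\sqrt{x_i}\,\langle\mathbf v_i,\mathbf x\rangle/a+b_i\big)$.

**Theorem 2.** *There is an absolute $M_0$ such that, for $M\ge M_0$, the function $\hat\varrho$ is a probability density and its kernel satisfies*
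$$\varepsilon:=\sup_{0\le z\le2}|K(z)-\hat K(z)|\le\Big(\frac{\Delta}{ap}\Big)^{cM}.$$

*Proof. Positivity.* Let $Y(y)=yJ_\nu'(y)/J_\nu(y)$ on $(0,\nu]$. Bessel's equation reads $Y^2=\nu^2-y^2-yY'$. By (F2), $Y=\nu-\sum_i2y^2/(j_{\nu,i}^2-y^2)$, so $-yY'$ is increasing. Its value at $\nu$ is $Y(\nu)^2$, which is at most $C\nu^{4/3}$ by (F3). Thus, for $x\in[1-2\ell,1]$ and large $M_0$,
$$Y(\nu\sqrt x)\le\nu\sqrt{2\ell}+C\nu^{2/3}\le\Delta/2 .$$
On this interval, $d\log\varrho/d\log x=-\Delta/2-1+Y/2\le-\Delta/4$. By (F3) again, $\varrho(1)\ge cA$. Hence
$$\varrho\ge cAe^{W/4}\quad\text{on }I .$$
Bernoulli's inequality gives $1+(x-1)/\ell\le x^{1/\ell}$. As $N/\ell\le\Delta/10$,
$$\int_1^\infty\Big(1+\frac{x-1}\ell\Big)^N|\varrho(x)|\,dx\le\frac{4A}\Delta .\tag{8}$$
We have $|P_j|\le1$ on $[-1,1]$, and $|P_j(y)|\le(2y)^j$ for $y\ge1$. So (7) and (8) imply
$$|\chi|\le4N^26^NA/W\le We^{0.18W}A .\tag{9}$$
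For large $M_0$, this is smaller than $\varrho$ on $I$. Therefore $\hat\varrho\ge0$.

*Cancellation.* Let $\sigma=\varrho\mathbf 1_{(1,\infty)}-\chi$, so that $K-\hat K=\int F_n(tx)\sigma(x)\,dx$. By Legendre orthogonality, $\sigma$ annihilates polynomials of degree less than $N$. In particular, $\int\hat\varrho=K(0)=1$. By (6), $A/\Delta\le e^{-5W}$. Then (8) and (9) give, for large $M_0$,
$$\int|\sigma|\le e^{-N},\qquad \int|x-1|^N|\sigma|\le\ell^N .$$
The first bound shows that $\varepsilon\le e^{-N}$. The second, with Taylor's theorem at $x=1$ and (F1), shows that
$$\varepsilon\le\ell^N\sup_{x\ge1/2,\ 0\le t\le\nu^2/a^2}\frac{t^N|F_{n+N}(tx)|}{(n)_N\,N!}.\tag{10}$$

We estimate (10) in two ways. First, $(n)_N\ge\max(n^N,N!/2^N)\ge(cp)^N$, because $n<p/2$ forces $N\ge cp$. Using $|F_{n+N}|\le1$ and $N\ge cM$, we get
$$\varepsilon\le\Big(\frac{C\Delta^2}{a^2pN}\Big)^N\le\Big(\frac{Cp}{a^2\Delta}\Big)^N .$$
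Second, suppose that $n\ge p/2$. Then $N\le n-1$, and Lemma 1 bounds the supremum in (10) by $(CN(n+N))^N/(n^NN!)\le C^N$. So
$$\varepsilon\le(C\Delta^2/p^2)^N .$$
This also holds when $n<p/2$, since then $\Delta>p/2$ and $\varepsilon\le1$.

Multiplying the two estimates gives $\varepsilon^2\le(C_1\Delta/(a^2p))^N$ for an absolute $C_1\ge1$. Combining this with $\varepsilon\le e^{-N}$ gives $\varepsilon^{2+\log C_1}\le(\Delta/(a^2p))^N$. □

## 4 Approximation error

The two halves of Section 3 match.

**Theorem 3.** *For all integers $p,d\ge1$ and all $a\ge2$,*
$$e^{-C\Phi}\le L^*\le e^{-c\Phi}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, first take the Gaussian $\hat K=e^{-u}$, as in [7]. For $0\le u\le p$, we have $1\ge e^u(1-u/p)^p\ge(1-u^2/p^2)^p\ge1-u^2/p$. Since $u\le4p/a^2$,
$$(K-\hat K)^2\le u^4e^{-2u}/p^2\le u/(4p^2)\le1/(a^2p).$$
Thus $\log(1/L^*)\ge\log(ap)$ always. If $M<M_0$, then $\Phi\le C\log(ap)$, because a positive $\Delta$ is at least $1/2$. If $M\ge M_0$, Theorem 2 also gives $\log(1/L^*)\ge cM\log(ap/\Delta)$. □

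When $M$ is bounded we can say much more, and finitely many frequency shells are asymptotically optimal. Single shells [17] and radial Gauss quadrature [18] have been studied for positive definite targets. Here the quadrature is applied to the indefinite functional $\mathcal M$.

For $\theta>0$, define numbers $\gamma_j$ and Hankel determinants $G_j$ by
$$\sum_{j\ge0}\gamma_j\frac{x^j}{j!}=\exp\Big(\frac{\theta x^2}2-\frac{x^3}3\Big),\qquad G_j(\theta)=\det(\gamma_{i+k})_{0\le i,k\le j}.$$
Let $s(\theta)$ be the first $j$ with $G_j(\theta)\le0$. Such a $j$ exists. Otherwise Hamburger's theorem would give a probability measure with this moment generating function, which is not log-convex.

As $\theta\to\infty$, the numbers $\gamma_j\theta^{-j/2}$ tend to the Gaussian moments. So each $G_j$ is a nonzero polynomial, and $s(\theta)\to\infty$. Call $\theta$ *regular* if $G_{s(\theta)}(\theta)<0$. All but countably many $\theta$ are regular.

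**Theorem 4.** *Fix $a\ge2$, let $p\to\infty$, and let $d$ depend on $p$. Then*
$$L^*\sim A_s\,\frac{a\,h^2}{\sqrt p},\qquad A_s=\frac{\Gamma(2s+\frac12)}{(2s)!\;2^{4s+5/2}},\tag{11}$$
*in each of the following cases:*

1. *$\Delta\to-\infty$, with $s=1$ and $h=(1-2p/d)/p$.*
2. *$\Delta\to\infty$ and $\Delta=o(p^{2/3})$, with $s=2$ and $h=4/(p^2\Delta)$.*
3. *$\Delta/p^{2/3}\to\theta$ for a regular $\theta>0$, with $s=s(\theta)$ and $h=p^{-4s/3}|G_s(\theta)|/G_{s-1}(\theta)$.*

*In each case, a measure supported on $s$ shells attains (11).*

The proof takes place in $L^2([0,\infty),u^{-1/2}du)$. Let a subscript $U$ denote restriction to $[0,U]$, where $U=4p/a^2$. Then
$$L=\frac a{4\sqrt p}\,\|K-\hat K\|_U^2 .$$
Put $e_j(u)=(-u)^je^{-u}/j!$. Using the Laguerre polynomial $L_{2s}^{(-1/2)}$, define
$$e_*(u)=4^{-s}L_{2s}^{(-1/2)}(2u)\,e^{-u}=\sum_jt_je_j(u).$$
Here $t_{2s}=1$, and $t_j=0$ for $j>2s$. The standard Laguerre integrals show that $e_*\perp e_0,\dots,e_{2s-1}$, that $\|e_*\|^2=4A_s$, and that
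$$H_\infty(\lambda):=\int_0^\infty e_*(u)e^{-\lambda u}u^{-1/2}du=\frac{\Gamma(2s+\frac12)}{4^s(2s)!}\,\frac{(\lambda-1)^{2s}}{(\lambda+1)^{2s+1/2}}.\tag{12}$$

**Lemma 4.** *Fix $a$ and $s$. Let $p\to\infty$ with $p\le2n$, and let $h\to0$ with $h\ge p^{-O(1)}$. Suppose that $\mu=\mu^{(p)}$ is a non-negative measure with $s$ atoms $\lambda_1,\dots,\lambda_s\to1$. Suppose also that its moments $\mu_j=\int(\lambda-1)^jd\mu$ satisfy*
$$(\mu_j-c_j)/h\to t_j\quad\text{for every fixed }j\ge0.\tag{13}$$
*Then (11) holds, and $\mu$ attains it.*

*Proof.* By (F1), $|\varphi^{(j)}|\le1$ on $[0,\infty)$. From the series, $\varphi^{(j)}(u)\to(-1)^je^{-u}$. By Lemma 1, $|\varphi^{(j)}(u)|\le C_{j,k}(1+u)^{-k}$ for fixed $j,k$ and large $n$. Hence $e_{j,n}:=u^j\varphi^{(j)}(u)/j!$ converges to $e_j$ in norm.

*The error of $\mu$.* Lemma 2 gives $|c_j|\le(Cj/\sqrt p)^j$ for $j\ge1$. Fix an even $J>2s$ so large that $p^{-J/4+1/16}=o(h)$. Then $\mu_J=o(h)$ by (13). Taylor's theorem and the decay of $\varphi^{(J)}$ give
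$$\Big|\hat K_\mu-\sum_{j<J}\mu_je_{j,n}\Big|\le\frac{C_J\,\mu_J}{1+u}.$$
By (3), $K=\sum_jc_je_{j,n}$. For $u\le p^{1/4}$, the terms with $j\ge J$ sum to $O(p^{-J/4})$, since $|e_{j,n}|\le u^j/j!$. Their norm on this interval is therefore $o(h)$. On $[p^{1/4},U]$, the function $K\le e^{-u}$ and each $e_{j,n}$ with $j<J$ have norm smaller than every power of $p$. Altogether,
$$\|\hat K_\mu-K-he_*\|_U=o(h).\tag{14}$$
This proves the upper bound.

*A dual certificate.* Define $Tv(\lambda)=\int_0^Uv(u)\varphi(\lambda u)u^{-1/2}du$. By dominated convergence, $Te_i$ converges to $\int_0^\infty e_i(u)e^{-\lambda u}u^{-1/2}du$ uniformly on $[0,2]$, together with each derivative. The $j$th Taylor coefficient of this limit at $1$ is $\langle e_i,e_j\rangle$.

We seek $v=e_*+\sum_{i<2s}\alpha_ie_i$ such that $H=Tv$ has a double zero at every atom of $\mu$. Equivalently, the divided differences of $H$ on the $2s$ initial segments of $(\lambda_1,\lambda_1,\dots,\lambda_s,\lambda_s)$ should vanish. The matrix of this linear system tends to the invertible Gram matrix $(\langle e_i,e_j\rangle)_{i,j<2s}$. Its right side tends to $0$ by the orthogonality of $e_*$. So a solution exists for large $p$, and $\alpha\to0$.

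We claim that $H\ge0$ for large $p$. On $[0,2]$, the quotient $H(\lambda)/\prod_i(\lambda-\lambda_i)^2$ is a divided difference of order $2s$. By the Hermite–Genocchi formula, it converges uniformly to $H_\infty(\lambda)/(\lambda-1)^{2s}$, which is positive by (12). For $\lambda\ge2$, the substitution $y=\lambda u$ gives
$$\sqrt\lambda\,|H-H_\infty|\le\|v\mathbf 1_{[0,U]}-e_*\|_\infty\int_0^\infty\frac{|\varphi(y)|}{\sqrt y}dy+\|e_*\|_\infty\int_0^\infty\frac{|\varphi(y)-e^{-y}|}{\sqrt y}dy .$$
The right side tends to $0$ and does not depend on $\lambda$. Since $\sqrt\lambda H_\infty$ has a positive lower bound on $[2,\infty)$, the claim follows.

Every finite non-negative $\mu'$ now satisfies $\langle v,\hat K_{\mu'}\rangle_U=\int H\,d\mu'\ge0$, with equality for $\mu'=\mu$. By (14),
$$\langle v,\hat K_{\mu'}-K\rangle_U\ge\langle v,\hat K_\mu-K\rangle_U=h\big(\|e_*\|^2+o(1)\big).$$
The Cauchy–Schwarz inequality gives the matching lower bound, uniformly in $\mu'$. □

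*Proof of Theorem 4.* In each case, $p\le2n$ eventually and $p^{-O(1)}\le h\to0$. It remains to construct $\mu$ satisfying (13).

*Case 1.* Here $c_2\sim-h$ and $1/(pn)=o(h)$. Lemma 2 then gives $c_j=o(h)$ for $j\ge3$. For $s=1$ we have $t_0=3/32$ and $t_1=3/4$. So a single atom of mass $1+3h/32$ at $\lambda=1+3h/4$ satisfies (13).

*Case 2.* By (4), $c_2\sim\Delta/p^2$ and $c_3\sim-2/p^2$. By Lemma 2, $c_j=O(p^{-8/3})=o(h)$ for $j\ge4$. Prescribe $\mu_j=c_j+ht_j$ for $j\le3$. After normalization, this asks for a law of $\lambda-1$ with mean $O(h)$, variance $V\sim c_2$, and third central moment $\kappa\sim c_3$.

There is a two-point law with these moments. Its centered atoms are the roots of $y^2-(\kappa/V)y-V$, and they tend to $0$. Its fourth central moment is $\kappa^2/V+V^2\sim h$. Hence $\mu_4\sim h$, and $\mu_j=o(h)$ for $j>4$, as required.

*Case 3.* Put $\eta=(pn)^{-1/3}\sim p^{-2/3}$, so that $\delta\eta\to\theta$. After scaling, (4) converges to
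$$\gamma_{j+1}=\theta j\gamma_{j-1}-j(j-1)\gamma_{j-2},$$
which is the recurrence of the generating function above. Thus $c_j/\eta^j\to\gamma_j$. Prescribe $\mu_j=c_j+ht_j$ for $j<2s$. These moments also satisfy $\mu_j/\eta^j\to\gamma_j$.

Since $G_0,\dots,G_{s-1}>0$, Gauss quadrature realizes the scaled moments, for large $p$, by $s$ real nodes with positive weights. The nodes and weights converge to those of the Gauss rule for $\gamma_0,\dots,\gamma_{2s-1}$. Map each node $y$ to $\lambda=1+\eta y$ to obtain $\mu$.

A measure with $s$ atoms has a singular Hankel matrix of size $s+1$. The moment of order $2s$ of the limiting rule is therefore $\gamma_{2s}-G_s/G_{s-1}$, which gives $\mu_{2s}-c_{2s}\sim h$. For $j>2s$, both $\mu_j$ and $c_j$ are $O(\eta^j)=o(h)$. □

**Corollary 1.** *If $a$ is fixed and $d=2p+O(1)$, then $L^*=\Theta(p^{-9/2})$.*

*Proof.* Suppose that $p^{9/2}L^*\to\infty$ along a subsequence. Choose larger dimensions, with $\Delta'\to-\infty$ so slowly that $\Delta'^2=o(p^{9/2}L^*)$. Case 1 gives them the smaller error $O(p^{-9/2}\Delta'^2)$, contradicting monotonicity in $d$. In the same way, Case 2 rules out $p^{9/2}L^*\to0$. □

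The first two constants are $A_1=\frac3{512}\sqrt{\pi/2}$ and $16A_2=\frac{35}{8192}\sqrt{\pi/2}$. For $d\gg p$, the bound (1) can thus be improved by a factor of exactly $35/8$.

In the critical window,
$$G_1=\theta,\qquad G_2=2\theta^3-4,\qquad G_3=12(\theta^6-8\theta^3-12).$$
So $L^*$ has order $p^{-19/6}$ for $\theta<0$ (by Case 1), order $p^{-35/6}$ for $0<\theta^3<2$, and order $p^{-17/2}$ for $2<\theta^3<4+2\sqrt7$. Monotonicity in $d$ makes $s(\theta)$ nondecreasing on the regular values. Since $s(\theta)$ is finite and unbounded, the staircase has infinitely many steps.

## 5 Conclusion

The accuracy of Fourier features for polynomial kernels on the sphere is governed by the gap between $p$ and $d/2$. In high dimension, the prescribed spectral variance is negative, and a single frequency shell is asymptotically optimal. Once the gap exceeds $p^{2/3}$, a non-negative measure can match on the order of $\Delta^3/p^2$ moments, and the bias falls exponentially in that quantity. In this second regime, our bounds agree up to a constant factor in the exponent, and the exact factor remains open. The lower bounds concern non-negative Fourier measures under the loss $L$. They do not restrict sketches, signed features, or losses adapted to a particular dataset.

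## Supplementary Material: Proofs of lemmas

*Proof of Lemma 1.* Put $\nu=b-1\ge2$. For $x\le\nu^2/4$, (F2) gives $0\le F_b(x)\le e^{-x/b}$, so $x^jF_b(x)\le(jb)^j$. For $x\ge\nu^2/4$, use $|J_\nu|\le1$, the assumption $j\le\nu/2$, and Stirling's formula:
$$x^j|F_b(x)|\le\Gamma(\nu+1)x^{j-\nu/2}\le\nu^{2j}\,\Gamma(\nu+1)(2/\nu)^\nu\le C\nu^{2j}e^{-\nu/4}\le C(4j\nu)^j.\qquad\square$$

*Proof of Lemma 2.* The definition of $r_k$ gives $pn(m_{k+1}-m_k)=(\delta k-k(k-1))m_k$. By linearity, every polynomial $f$ satisfies
$$pn\,\mathcal M[(\lambda-1)f]=\mathcal M[\delta\lambda f'-\lambda^2f''].$$
Taking $f=(\lambda-1)^j$ gives (4).

Now let $p\le2n$ and $\rho=\rho_j$. For $i\le p$ we have $0\le r_i\le3$, so $|c_j|\le\sum_k\binom jk3^k=4^j$. This settles the case $\rho\ge1$. If $\rho<1$, we show by induction that $|c_i|\le(4\rho)^i$ for all $i\le j$. Indeed, for $i<j$, (4) gives
$$\frac{|c_{i+1}|}{(4\rho)^{i+1}}\le\rho^2\Big(\frac1{4\rho}+\frac1{16\rho^2}\Big)+\rho^3\Big(\frac1{4\rho}+\frac2{16\rho^2}+\frac1{64\rho^3}\Big)<1.\qquad\square$$

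*Proof of Lemma 3.* Let $\psi_\beta$ be the density in (F4), with $\psi_0$ uniform on the ball. Its Fourier transform is $F_{n+\beta+1}(\tau\lambda)$. For $j\le N$, applying the last identity of (F1) $j$ times writes $\lambda^jg$ as a combination of these transforms. The indices satisfy $0\le\beta\le2N$, and the coefficients have absolute sum at most $\Lambda^j$.

Splitting each monomial of $Q$ between the two factors $g$, we see that $Qg^2$ is the Fourier transform of a combination of densities $\Psi=\psi_\beta*\psi_{\beta'}$. The coefficients have absolute sum at most $\sum_j|Q_j|\Lambda^j$.

Each $\Psi$ is a radial, radially nonincreasing probability density supported in $\|\mathbf z\|\le2$. Let $V(z)$ be the volume of the ball of radius $z$. Then $\Psi(z)\le1/V(z)$, and also
$$\Psi(z)\le\psi_\beta(0)=\frac{\prod_{i=1}^\beta(1+n/i)}{V(R)}\le\frac{e^{dN}}{V(R)}.$$
The density of $\|\mathbf z\|$ under $\Psi$ therefore satisfies
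$$\frac dz\,V(z)\Psi(z)\le\frac dz\min\{1,(e^Nz/R)^d\}\le\frac{de^N}R .$$
Since it integrates to $1$, its $L^2[0,2]$ norm is at most $\sqrt{de^N/R}$.

Combining these radial densities gives a function $f$ on $[0,2]$ with
$$\int_0^2f(z)\,\varphi(\lambda pz^2/a^2)\,dz=Q(\lambda)g(\lambda)^2,\qquad \|f\|_2\le\sqrt{de^N/R}\,\sum_j|Q_j|\Lambda^j .$$
For every finite non-negative $\mu$, we have $\int f\hat K_\mu=\int Qg^2\,d\mu\ge0$, while $\int fK=\mathcal M[Qg^2]$. Hence
$$-\mathcal M[Qg^2]\le\int_0^2f\,(\hat K_\mu-K)\,dz\le\|f\|_2\sqrt{2L}.$$
Taking the infimum over $\mu$ completes the proof. □
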